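\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\Poly}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\LS}{\mathsf{LOGSPACE}}
\newcommand{\LCP}{\mathcal{LCP}}
\newcommand{\CVP}{\mathcal{CVP}}
\newcommand{\NAND}{\mathsf{NAND}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\decisionpb}[4]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{%
#1 (#2)\\ \textbf{Input:} #3\\ \textbf{Question:} #4}}\par\medskip}

\title{Why Is the Local Complementation Problem $\Poly$-Complete?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A local complementation toggles every pair of neighbors of a chosen vertex.
  The Local Complementation Problem asks whether two given vertices of a graph
  are adjacent after a given sequence of these operations. Concha-Vega proved it
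  $\Poly$-complete, using four kinds of gadgets assembled in layers.

  We give a simpler proof with one gadget on three vertices. It rests on a
  classical relation: six alternating local complementations at two vertices
  cancel if the vertices are adjacent, and act as one complementation at each if
  they are not. The reduction runs in logarithmic space and produces graphs of
  maximum degree at most three.

  A second reduction, based on the same relation, shows that the problem is also
  $\Poly$-complete on circle graphs, as Concha-Vega conjectured.
\end{abstract}

\section{Introduction}

For a vertex $v$ of a graph $G$, the graph $G*v$ is obtained by exchanging edges
and non-edges among the neighbors of $v$. This operation is called \emph{local
complementation}. The \emph{Local Complementation Problem} ($\LCP$) is the task
of predicting one adjacency after a prescribed sequence of such operations. The
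main theorem of Concha-Vega~\cite{concha} states that $\LCP$ is $\Poly$-complete
under logarithmic-space reductions. In particular, it is not in $\NC$ unless
$\NC=\Poly$.

Our first contribution is a short proof of this theorem
(Theorem~\ref{thm:main}). Take three vertices $a,b,c$, with $a$ and $b$
non-adjacent, and store two bits as the presence or absence of the edges $ac$ and
$bc$. Complementing at $c$ joins $a$ to $b$ exactly when both bits are $1$. Now
apply the sequence $ababab$. If $a$ and $b$ have been joined, it does nothing.
Otherwise it toggles the pairs of neighbors of $a$ and the pairs of neighbors of
$b$. Three vertices therefore compute a $\NAND$ and write the result in two
places, which is all that a circuit requires.

Our second contribution is that $\LCP$ is $\Poly$-complete on circle graphs
(Theorem~\ref{thm:circle}), which was conjectured in~\cite{concha}. This is a
separate addition, and the proof of Theorem~\ref{thm:main} does not use it.

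\subsection{Previous work}

To our knowledge, the only earlier proof of the theorem is the one
in~\cite{concha}. It has gadgets for copying, negation, conjunction and
duplication, on $4$, $5$, $7$ and $8$ vertices, which are checked by tracing
their runs. The duplication gadget takes nine steps and must also avoid leaving
edges between its two outputs. The gadgets are then glued into alternating
duplication and logic layers. Here one lemma with two cases replaces the traces,
and there is no copying gadget, duplication gadget or layering. We keep three
things from~\cite{concha}: the choice of source problem, the encoding of a bit
as an adjacency, and the use of a common neighbor to toggle a pair. That paper
also studies the parallel complexity of local equivalence, a separate question
that is not treated here.

The relation behind Lemma~\ref{lem:six} is not new. Local complementations are
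involutions, they commute at non-adjacent vertices, and they satisfy
$G*aba=G*bab$ at adjacent vertices, which is why pivoting on an edge is well
defined~\cite{genest,oum}. The resulting cycles of lengths four and six are
displayed in~\cite[Example~4.6]{goodenough}. What we add is the use of this
relation as a conditional instruction with two outputs.

For circle graphs, the description of local complementation as the reversal of a
factor in a word goes back to Kotzig~\cite{kotzig}; see also
Bouchet~\cite{bouchet}. The description of pivoting as the exchange of two
factors is also classical; see~\cite{abs}. We reprove the forms of these facts
that we need. The only non-elementary result used without proof is the
$\Poly$-completeness of circuit evaluation.

\section{Preliminaries}

Graphs are finite, simple and undirected. To \emph{complement a set} of vertices
is to toggle the adjacency of every pair of distinct vertices in it. Thus $G*v$
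arises by complementing the neighborhood $N(v)$. Sequences of vertices are
written as words and applied from left to right, so that
$G*v_1\cdots v_k=(\cdots(G*v_1)\cdots)*v_k$. The graph $G-X$ is obtained by
deleting the vertices of $X$. Whether $*v$ toggles a pair depends only on the
edges between $v$ and that pair, so
\begin{equation}\label{eq:delete}
  (G*v)-X=(G-X)*v \qquad\text{whenever } v\notin X.
\end{equation}
Completeness always refers to many-one reductions in logarithmic space.

\subsection{Problems of Interest}

\subsubsection{The Circuit Value Problem}

A \emph{circuit} is a list of gates $1,\dots,m$. Each gate computes
$\NAND(x,y)=1-xy$ from its two \emph{arguments} $x,y$. An argument is either a
constant in $\{0,1\}$ or a \emph{wire} carrying the value of an earlier gate. At
most two wires leave each gate.

\decisionpb{Circuit Value Problem}{$\CVP$}
{A circuit $C$ with gates $1,\dots,m$.}
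{Does the first argument of gate $m$ have value $1$?}

This is a restatement of the source problem of~\cite{concha}, namely the
evaluation of topologically ordered circuits of binary $\mathsf{AND}$ gates and
$\mathsf{NOT}$ gates with fan-out at most two. That problem is
$\Poly$-complete~\cite{greenlaw,ladner}. To pass to our form, substitute the
input values, write $\neg x$ as $\NAND(x,1)$ and $x\wedge y$ as
$\NAND(\NAND(x,y),1)$, and append a gate whose arguments are the designated
output and $0$. These replacements preserve the fan-out bound and take
logarithmic space.

\subsubsection{The Local Complementation Problem}

\decisionpb{Local Complementation Problem}{$\LCP$}
{The adjacency matrix of a graph $G$, a word $s$ over $V(G)$, and vertices $u,v$.}
{Are $u$ and $v$ adjacent in $G*s$?}

Each letter of $s$ costs $O(|V(G)|^2)$ bit operations, so $\LCP\in\Poly$.

\section{$\Poly$-completeness of $\LCP$}

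We describe the gadget, connect one copy of it per gate, and show that the
resulting graph evaluates the circuit one gate at a time.

\subsection{The Circuit Gadget}

Gate $i$ is represented by three vertices and a sequence:
\[
  V_i=\{a_i,b_i,c_i\},\qquad s_i=c_i\,a_ib_i\,a_ib_i\,a_ib_i .
\]
The pair $\{a_i,c_i\}$ is the \emph{port} of its first argument, and
$\{b_i,c_i\}$ is the port of its second argument. The following lemma gives the
effect of the last six letters of $s_i$.

\begin{lemma}\label{lem:six}
  Let $a,b$ be distinct vertices of a graph $H$, and put
  $A=N(a)\setminus\{b\}$ and $B=N(b)\setminus\{a\}$. If $a$ and $b$ are
  adjacent, the sequence $ababab$ leaves $H-\{a,b\}$ unchanged. Otherwise its
  effect on $H-\{a,b\}$ is to complement $A$ and then $B$.
\end{lemma}

\begin{proof}
  If $a$ and $b$ are non-adjacent, their neighborhoods never change, so each of
  $A$ and $B$ is complemented three times.

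  If they are adjacent, they stay adjacent. Consider their neighborhoods outside
  $\{a,b\}$. A step at either vertex keeps its own set and replaces the set of
  the other vertex by the symmetric difference of the two. Outside $\{a,b\}$,
  the six steps therefore complement
  \[
    A,\quad A\sd B,\quad B,\quad A,\quad A\sd B,\quad B .
  \]
  These complementations cancel in pairs.
\end{proof}

\subsection{Building Circuits}

Order the wires of $C$ as they appear in the list of gates. We say that $a_i$
\emph{drives} the first wire leaving gate $i$ and that $b_i$ drives the second,
when these wires exist. The graph $G(C)$ has vertex set $V_1\cup\dots\cup V_m$.
Its edges are given by the arguments, as follows (see Figure~\ref{fig:gadget}):
\begin{itemize}
  \item for a constant $0$, add nothing;
  \item for a constant $1$, join the two vertices of its port;
  \item for a wire, join its driver to both vertices of its port.
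\end{itemize}

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[v/.style={circle,draw,inner sep=0pt,minimum size=6.5mm}]
    \node[v] (d1) at (0,0.6) {};
    \node[v] (d2) at (0,-0.6) {};
    \node[v,fill=black!10] (a) at (2,1.2) {$a_i$};
    \node[v,fill=black!10] (c) at (2,0) {$c_i$};
    \node[v,fill=black!10] (b) at (2,-1.2) {$b_i$};
    \node[v] (p1) at (4,1.8) {};
    \node[v] (p2) at (4,0.6) {};
    \node[v] (q1) at (4,-0.6) {};
    \node[v] (q2) at (4,-1.8) {};
    \draw (a)--(d1)--(c)--(d2)--(b) (p1)--(a)--(p2) (q1)--(b)--(q2);
    \draw[dashed] (a)--(c)--(b) (p1)--(p2) (q1)--(q2);
  \end{tikzpicture}
  \caption{A gate with two incoming and two outgoing wires. Solid lines are
  edges. Dashed lines mark the ports of the four wires, which start as
  non-edges.}
  \label{fig:gadget}
\end{figure}

Let $C_i$ be the circuit formed by gates $i,\dots,m$, with every wire from a gate
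before $i$ replaced by its value. Gates keep their numbers, so $C_1=C$ and
$G(C_i)$ has vertex set $V_i\cup\dots\cup V_m$.

\begin{lemma}\label{lem:step}
  For $1\le i<m$, we have $(G(C_i)*s_i)-V_i=G(C_{i+1})$.
\end{lemma}

\begin{proof}
  In $C_i$ the arguments of gate $i$ are constants $x,y$. Let $z=1-xy$ be its
  value. By construction, $G(C_{i+1})$ equals $G(C_i)-V_i$ if $z=0$. If $z=1$, it
  has in addition an edge in the port of each wire leaving gate $i$.

  In $G(C_i)$ the vertices $a_i,b_i$ are non-adjacent and
  $N(c_i)\subseteq\{a_i,b_i\}$. Complementing at $c_i$ thus joins $a_i$ to $b_i$
  exactly when $x=y=1$, that is, when $z=0$, and changes nothing else. Outside
  $V_i$, the neighborhood of each of $a_i,b_i$ is the port of the wire it drives,
  or is empty if it drives none. Delete $c_i$, as~\eqref{eq:delete} allows, and
  apply Lemma~\ref{lem:six}. Outside $V_i$, the remaining six steps do nothing if
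  $z=0$, and toggle exactly these ports if $z=1$.
\end{proof}

Put $s=s_1\cdots s_{m-1}$. No vertex of $V_i$ occurs in $s$ after $s_i$, so
Lemma~\ref{lem:step} and~\eqref{eq:delete} give, by induction,
\[
  (G(C)*s)-(V_1\cup\dots\cup V_{m-1})=G(C_m).
\]
Both arguments in $C_m$ are constants. Hence $a_m$ and $c_m$ are adjacent in
$G(C)*s$ if and only if the first argument of gate $m$ has value $1$.

\subsection{Computing the Reduction in $\LS$}

The word $s$ is written with one counter. The adjacency of a vertex of $V_i$ and
a vertex of $V_j$, with $i\le j$, is determined by the two arguments of gate $j$
and their drivers. The driver of a wire is found by scanning $C$ for an earlier
wire leaving the same gate. A constant number of counters thus suffices to
compute $C\mapsto(G(C),s,a_m,c_m)$.

Each argument adds at most one edge at each vertex of its port. The vertex $c_i$
lies in two ports and drives no wire, while each of $a_i,b_i$ lies in one port
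and drives at most one wire. All degrees in $G(C)$ are therefore at most three.
We have proved the following.

\begin{theorem}\label{thm:main}
  $\LCP$ is $\Poly$-complete, even when the input graph has maximum degree at
  most three.
\end{theorem}

\subsection{Further Observations: Circle Graphs}

Let $W$ be a word in which each letter occurs exactly twice. Its
\emph{interlacement graph} $I(W)$ has the letters as vertices, two of them being
adjacent when their occurrences alternate. The graphs of this form are the
\emph{circle graphs}. We now repeat the reduction on words, with extra letters
that carry each result to the gate that needs it.

Erasing a letter of $W$ deletes a vertex of $I(W)$. If $W*v$ is obtained by
reversing the factor between the two occurrences of $v$, then $I(W*v)=I(W)*v$.
Indeed, letters $u,u'\neq v$ alternate exactly when $u$ comes first in an odd
number of the four pairs made of an occurrence of each. The reversal changes this
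parity exactly when both letters occur once in the reversed factor, that is, when
both are neighbors of $v$. Adjacencies with $v$ do not change.

Let $[X]_0=X$, and let $[X]_1=\overline X$ be the reverse of the word $X$. Write
$W\xrightarrow{\,s\,}W'$ if applying $s$ to $W$ and then erasing the letters of
$s$ gives $W'$.

\begin{lemma}\label{lem:rules}
  The following rules hold inside any double occurrence word, for bits $x,y,t$
  and possibly empty factors $X,Y,M$:
  \begin{align}
    [ac]_x\,[cb]_y &\xrightarrow{\,c\,} [ab]_{xy}, \label{eq:and}\\
    a\,X\,[aMb]_t\,Y\,b &\xrightarrow{\,ababab\,} [X]_{1-t}\,M\,[Y]_{1-t}
      \qquad\text{if } |M|\le 1, \label{eq:if}\\
    e\,X\,f\,M\,e\,f &\xrightarrow{\,efe\,} M\,X. \label{eq:move}
  \end{align}
\end{lemma}

\begin{proof}
  In~\eqref{eq:and}, the words $accb$, $cacb$ and $acbc$ give $ab$, whereas
  $cabc$ gives $ba$. Next, the sequence $efe$ acts by
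  \[
    eXfMeYf\;\mapsto\; e\overline Mf\overline XeYf
    \;\mapsto\; e\overline Mf\overline YeXf\;\mapsto\; eYfMeXf .
  \]
  It exchanges $X$ and $Y$, and by mirror symmetry so does $fef$. Taking $Y$
  empty proves~\eqref{eq:move}. In~\eqref{eq:if} with $t=0$, the word is
  $aXaMbYb$, and each of $X,Y$ is reversed three times. With $t=1$, it is
  $aXbMaYb$ because $\overline M=M$, and the exchanges made by $aba$ and $bab$
  cancel.
\end{proof}

Given a circuit $C$, take five letters $a_i,b_i,c_i,p_i,q_i$ for each gate $i$,
and an ordered pair of new letters for each wire. The \emph{block} of the first
argument of gate $i$ is $a_ic_i$, and that of the second is $c_ib_i$. The
\emph{slot} of an argument with block $B$ is $[B]_x$ if the argument is the
constant $x$, and is $ef$ if it is a wire with letters $(e,f)$.

Fix a gate $i$ and drop the index from its letters. Let $S,T$ be the slots of its
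first and second arguments. Let the first wire leaving it have letters $(e,f)$
and block $P$, and the second have letters $(e',f')$ and block $Q$. Note that $P$
and $Q$ consist of letters of the receiving gates. Define
\begin{align*}
  W_i&=e'\,e\;p\,P\;a\;qfp\;S\,T\;b\;Q\,q\;f',\\
  \sigma_i&=c\;\;ababab\;\;pqpqpq\;\;efe\;\;e'f'e',
\end{align*}
omitting the letters and the block of any outgoing wire that does not exist.
Set $W(C)=W_1\cdots W_m$.

Every letter occurs twice in $W(C)$. Each block appears once, possibly reversed,
either in a slot or at the source of its wire. This accounts for both occurrences
of $c_i$ and for one each of $a_i,b_i$. Their other occurrences, and both
occurrences of $p_i$ and $q_i$, are displayed in $W_i$. A letter of a wire occurs
once at its source and once in its slot.

\begin{lemma}\label{lem:wordstep}
  For $1\le i<m$, we have $W(C_i)\xrightarrow{\,\sigma_i\,}W(C_{i+1})$.
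\end{lemma}

\begin{proof}
  As in~\eqref{eq:delete}, a letter may be erased right after its last use. In
  $C_i$ the slots of gate $i$ are $[ac]_x$ and $[cb]_y$ for constants $x,y$. Put
  $z=1-xy$. Applying~\eqref{eq:and} and then~\eqref{eq:if} twice, and using
  $[qfp]_{1-xy}=[pfq]_{xy}$, the word of gate $i$ becomes
  \begin{align*}
    &\xrightarrow{\,c\,} e'\,e\;p\,P\;a\;qfp\;[ab]_{xy}\;b\;Q\,q\;f'\\
    &\xrightarrow{\,ababab\,} e'\,e\;p\,P\;[pfq]_{xy}\;Q\,q\;f'\\
    &\xrightarrow{\,pqpqpq\,} e'\,e\;[P]_z\;f\;[Q]_z\;f'.
  \end{align*}
  The slot $ef$ lies further to the right. By~\eqref{eq:move}, the sequence $efe$
  moves $[P]_z$ into its place, leaving $e'[Q]_zf'$ at the front. Likewise,
  $e'f'e'$ moves $[Q]_z$ into the place of the slot $e'f'$. The same computation
  holds with the symbols of a missing wire omitted. Nothing remains of the word
  of gate $i$, and the slots of its outgoing wires are now those of the constant
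  $z$. This is $W(C_{i+1})$.
\end{proof}

By induction, $\sigma=\sigma_1\cdots\sigma_{m-1}$ satisfies
$W(C)\xrightarrow{\,\sigma\,}W(C_m)$. If the first argument of gate $m$ has value
$x$, the restriction of $W(C_m)$ to $a_m,c_m$ is $a_m[a_mc_m]_x\,c_m$, which
alternates exactly when $x=1$. Hence $C\mapsto(I(W(C)),\sigma,a_m,c_m)$ reduces
$\CVP$ to $\LCP$ on circle graphs. Naming each wire by its receiving gate and
argument position, we can write $W(C)$ and $\sigma$ by scanning $C$ with a
constant number of counters. Each adjacency of $I(W(C))$ is then found by
comparing four positions. Since logarithmic-space maps compose, we obtain the
following.

\begin{theorem}\label{thm:circle}
  $\LCP$ is $\Poly$-complete when the input graph is restricted to be a circle
  graph, even if a word representing it is supplied.
\end{theorem}

\section{Conclusions}

The $\Poly$-completeness of $\LCP$ follows from one property of the sequence
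$ababab$: it tests an adjacency and, depending on the answer, acts on two
neighborhoods or on neither. Negation and duplication are thus a single
operation, and one more local complementation supplies conjunction.

This gives hardness on graphs of maximum degree at most three and, by a separate
reduction, on circle graphs. We do not claim hardness under both restrictions at
once. It would be interesting to determine the complexity of $\LCP$ on smaller
classes of circle graphs, such as trees or paths.

\end{document}
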